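# Prediction accuracy and noise filtering for the rule-based variable priority: a CART counterexample and sharp exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Variable Priority (VarPro) score of Lu and Ishwaran is known to filter noise variables when its rules shrink along every signal variable. We determine how far shrinkage can be replaced by prediction accuracy, for bounded targets and for rules that partition the feature space and are weighted by size. We first construct a fixed linear model with five features in which CART, examining all features and stopping at a small impurity decrease, is consistent. The permutation importance of the only noise variable tends to zero, yet that variable has the largest VarPro score with probability tending to one. For general product rules, we show that accuracy guarantees filtering by VarPro exactly when the feature law and its permuted version are mutually absolutely continuous. Permutation importance needs only one of the two directions. When the unreleased features have no atoms, we find the largest noise score at each accuracy within a factor of four. For Gaussian features and one noise variable with multiple correlation $\rho\in(0,1)$, the largest score over trees with mean absolute error at most $\delta$ is $\delta^{1-\rho+o(1)}$, the same as for permutation importance. Over general product rules, the VarPro exponent falls to $(1-\rho)/(1+\rho)$.

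## 1. Introduction

A variable selection method built on a fitted model should give little importance to a noise variable once the model predicts well. Permutation importance [4] can fail this requirement, because permuting a dependent feature sends the model to places where it has seen few data [6, 14]. Lu and Ishwaran [9] proposed VarPro to avoid the difficulty. Their score compares the average response in the region of a rule with the average in a *released* region, obtained by deleting the rule's constraints on the variables of interest. Both averages use only observed data.

Let $X=(X^{(1)},\dots,X^{(p)})$ be the features and let $\psi(X)=\mathbb E(g(Y)\mid X)$ be the target. A set $S$ consists of noise variables if $\psi$ depends only on coordinates outside $S$. The filtering theorem [9, Theorem 3.1] says that the VarPro score of such a set tends to zero. It assumes moment, smoothness and weight conditions (A1), (A2) and (A4), at most $O(\log n)$ rules, and many more than $\sqrt n\log n$ observations per rule. It also assumes that the regions shrink:

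> **(A3)** The diameters of the regions, measured along the signal variables, tend to zero uniformly.

Condition (A3) refers to the unknown signal set. It is verified in [9] for a tree that ignores the response, and the authors expect their conditions to hold for reasonable tree procedures generally. However, greedy trees such as CART [5] are built to predict, and the general consistency theorem of Klusowski and Tian [8] makes no use of shrinking cells. Prediction error can also be monitored on held-out data. The natural improvement of the filtering theorem is therefore to assume only that the rules predict well. We study when this improvement is true, and at what rate.

### 1.1 Contributions and outline of the paper

Throughout, targets are bounded, and rules form a partition and are weighted by size. Write $P$ for the feature law and $Q$ for the law after permuting the variables in $S$.

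1. **The improvement fails for CART.** In one fixed linear model, CART with all features examined and an impurity stopping rule is consistent. Permutation importance filters the noise variable, and the VarPro score ranks it first (Theorem 3.1).
2. **The exact condition is two-sided.** Over general product rules, accuracy implies filtering by VarPro if and only if $P\ll Q$ and $Q\ll P$. For permutation importance the condition is $Q\ll P$ alone (Theorem 3.2). The positive half gives a filtering theorem for CART rules in additive models of bounded variation (Corollary 3.3).
3. **The worst case is determined up to a constant.** If the unreleased features have no atoms, one functional of $P$ gives the largest noise score over general product rules within a factor of four. This score is at least a quarter of the largest permutation importance at the same accuracy (Theorem 3.4).
4. **For Gaussian features the exponents are exact.** For one noise variable they are $1-\rho$ over trees and $(1-\rho)/(1+\rho)$ over general product rules. The upper bound for trees depends on neither the dimension nor the number of leaves (Theorem 4.1).

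Apart from [9], the closest work concerns other scores. Bénard, Da Veiga and Scornet [1] derive the limits of permutation importance for consistent forests, assuming a feature density bounded above and below. Those limits are zero for noise variables. Karakulev and Singh [7] ask how classification error $\delta$ controls the error of Shapley and fixed-order contributions, and obtain the sharp order $\delta\log(1/\delta)$ over all feature laws. Our results show that no distribution-free bound of this kind holds for VarPro. We know of no earlier lower bound of this type for the VarPro score of a noise variable.

Section 2 gives definitions and two examples. Section 3 contains the general theory, Section 4 treats Gaussian features, and Section 5 discusses limitations. Proofs are in the appendices.

## 2. Accurate rules and their released regions

### 2.1 Rule systems and importance scores

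Write $X=(Z,U)$, where $U=X^{(S)}$ is released and $Z$ holds the other coordinates. Let $\mu$ and $\nu$ be the laws of $Z$ and $U$, so that $Q=\mu\otimes\nu$. We write $Pf$ for $\int f\,dP$.

**Definition 2.1.** *A rule system $\mathcal R$ is a finite partition of $\mathbb R^p$ into Borel product regions $R_k=A_k\times B_k$, $k=1,\dots,K$. The released region is $R_k^S=\{Z\in A_k\}$. Put*
$$
\theta_k=\mathbb E(\psi\mid R_k),\qquad \theta_k^S=\mathbb E(\psi\mid R_k^S),\qquad \psi_{\mathcal R}=\sum_k\theta_kI_{R_k},
$$
*where conditional means on null sets are zero.*

The leaves of a tree form a rule system for every $S$. By a tree we always mean one with axis-parallel splits.

Take $n$ i.i.d. observations independent of the rules. Let $m_k$ of them fall in $R_k$, and let $\hat\theta_k$ and $\hat\theta_k^S$ be the averages of $g(Y)$ over $R_k$ and $R_k^S$. With the size weights of [9, Algorithm 1], the VarPro score and its population version are
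$$
\Delta_n(S)=\sum_k\frac{m_k}{n}\,|\hat\theta_k^S-\hat\theta_k|,\qquad D=D(S)=\sum_kP(R_k)\,|\theta_k^S-\theta_k|.
$$
For bounded $g(Y)$ they differ by $O_p(\sqrt{K/n})$ (Lemma A.1). Thus $D$ is the part of the score that a larger scoring sample cannot remove. We measure the accuracy of the rules by
$$
\mathcal E=P|\psi-\psi_{\mathcal R}|.
$$

The permutation importance $\Pi$ is the increase in squared prediction error when $U$ is replaced by an independent copy. If $S$ consists of noise variables, then
$$
\Pi=Q(\psi-\psi_{\mathcal R})^2-P(\psi-\psi_{\mathcal R})^2. \tag{1}
$$
Our upper bounds on $\Pi$ also hold with absolute values in place of the squares in (1), so the comparisons with $D$ do not come from a difference of scale.

**Example 1.** Let $(Z,U)$ be standard bivariate normal with correlation $0.9$, and let $\psi=I\{Z<-1\}$. Split first at $U=1$, and then split the node $\{U\le1\}$ at $Z=-1$. Write $\bar\Phi$ for the standard normal tail. The mean squared error of this three-leaf tree is at most
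$$
\epsilon=P\{Z<-1,\,U>1\}\le P\{U-Z>2\}=\bar\Phi(\sqrt{20})<4\times10^{-6}.
$$
Releasing $U$ from the leaf $\{U>1\}$ gives the whole plane. The noise variable therefore has score $D=\bar\Phi(1)^2-\epsilon>0.025$. ∎

**Example 2.** Let $V=(V_1,V_2,V_3)$ be uniform on the six nonconstant vectors of $\{0,1\}^3$. Let $G$ be independent of $V$ and uniform on $[0,0.1]$. Put $Z=(V,G)$ and
$$
Y=\psi(Z)+\varepsilon,\qquad \psi(Z)=V_1+V_2+V_3+G-1,
$$
where $\varepsilon$ is bounded, centered and independent of everything else. Fix $0<\alpha\le1/2000$. Let $C$ be an independent event of probability $1-\alpha$, let $Z'$ be an independent copy of $Z$, and define
$$
U=\psi(Z)\ \text{ on } C,\qquad U=\psi(Z')\ \text{ on } C^c.
$$
One can think of $U$ as a recorded total that is occasionally attached to the wrong subject. It is a noise variable in the strong sense that $Y\perp U\mid Z$.

We have $P\ge\alpha Q$, so any almost sure representation of $\psi$ also holds under $Q$. It must therefore use all of $V_1,V_2,V_3,G$. These four variables are the unique minimal signal set. ∎

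### 2.2 Connection of release to permutation

For a bounded Borel function $f$, put $\bar f(u)=\int f(z,u)\,\mu(dz)$. Define the *release operator* of $\mathcal R$ by
$$
(Tf)(z,u)=\frac1{\mu(A_k)}\int_{A_k}f(z',u)\,\mu(dz'),\qquad (z,u)\in R_k,
$$
with value zero if $\mu(A_k)=0$. For fixed $u$, the sets $A_k$ with $u\in B_k$ partition the $z$-space. Hence
$$
\overline{Tf}=\bar f,\qquad Q(Tf)=Qf. \tag{2}
$$
If $\psi=\psi(Z)$ takes values in $[0,1]$ and $e=|\psi-\psi_{\mathcal R}|$, then
$$
D\le P(Te),\qquad \Pi\le Qe. \tag{3}
$$

Lu and Ishwaran [9, Section 2.3] observed that a released average can be written as an average over permuted data. Relations (2) and (3) show what this implies for a whole partition. Permutation importance evaluates the error of the rules under $Q$. Release preserves the $Q$-mass of that error, but redistributes it and then evaluates it under $P$. VarPro thus involves two changes of measure, and each can magnify the error.

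## 3. Theory

### 3.1 Inconsistency for CART rules

We take $g(Y)=Y$ and grow CART on $N$ i.i.d. observations with empirical law $\hat P$. A split of a node $R$ into $R'$ and $R''$ has impurity decrease
$$
\hat\Lambda=\frac{\hat P(R')\hat P(R'')}{\hat P(R)}\,(\bar Y_{R'}-\bar Y_{R''})^2.
$$
Each node maximizes $\hat\Lambda$ over all features and thresholds, with ties broken arbitrarily. It becomes a leaf if the maximum is below $\eta_N$. The fitted function $\hat\psi$ is the response average on each leaf. All leaves are used as rules and are scored on $n$ new observations. We assume
$$
\eta_N\to0,\qquad \sqrt N\,\eta_N\to\infty,\qquad n\asymp N. \tag{4}
$$

**Theorem 3.1.** *In Example 2, under (4), the following hold.*

*(a) The tree is consistent: $P(\hat\psi-\psi)^2\to0$ in probability.*

*(b) The permutation importance of $U$, given by (1) with either $\psi_{\mathcal R}$ or $\hat\psi$, tends to zero in probability.*

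*(c) With probability tending to one,*
$$
\Delta_n(U)>\tfrac13,\qquad \max\{\Delta_n(V_1),\Delta_n(V_2),\Delta_n(V_3),\Delta_n(G)\}<\tfrac14.
$$

Conditions (A1), (A2) and (A4) hold in this model. If $\eta_N=1/\log N$, then with probability tending to one there are $O(\log n)$ leaves, each containing at least a constant multiple of $n/\log n$ observations. Only (A3) is missing from the filtering theorem. Without it, no cutoff on the score selects a signal variable unless it also selects the noise variable.

The reason is that on most of the feature space CART never splits on $V$, however deep it grows. It obtains the binary quantity $H=V_1+V_2+V_3-1$ by checking that $U$ agrees with $G$ at finer and finer scales. If the minority value of $H$ has frequency $\kappa$ in a node, a split on $V_j$ gains only about $\kappa^2$. Removing points at which $U$ and $G$ visibly disagree gains about as much as their frequency. When few such points remain, a node of width $\ell$ has $\kappa$ of order $\alpha\ell$, while bisecting it gains about $\ell^2$. The leaves thus become accurate, but releasing $U$ destroys all of their information about $H$.

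### 3.2 Consistency for noise variables

Say that *accuracy suffices* for a score under $P$ if the following holds: for every fixed Borel target $\psi=\psi(Z)$ with values in $[0,1]$, the score tends to zero along every sequence of rule systems with $\mathcal E\to0$.

**Theorem 3.2.** *Let $P$ be any feature law.*

*(a) Accuracy suffices for $D$ if and only if $P\ll Q$ and $Q\ll P$.*

*(b) Accuracy suffices for $\Pi$ if and only if $Q\ll P$.*

The feature laws under which accuracy protects VarPro therefore form a strict subset of those under which it protects permutation importance. Example 2 lies in the difference.

The condition in (a) holds whenever $X$ has a density that is positive on a product set and zero elsewhere. No uniform bound on the density and no smoothness of $\psi$ are needed. This gives a guarantee for greedy rules.

**Corollary 3.3.** *Let $p$ be fixed, let $Y$ be bounded, and let $\psi=\mathbb E(Y\mid X)$ be additive with components of bounded variation. Let $S$ consist of noise variables, and assume $P\ll Q$ and $Q\ll P$. Then the CART rules of Section 3.1, under (4), satisfy $\Delta_n(S)\to0$ in probability.*

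Theorem 3.1 shows that $P\ll Q$ cannot be removed from the corollary, even for a linear model with $dQ/dP$ bounded.

### 3.3 The largest noise score at a given accuracy

Let $\omega_D(\delta)$ and $\omega_\Pi(\delta)$ be the suprema of $D$ and $\Pi$ over targets $\psi=\psi(Z)$ with values in $[0,1]$ and rule systems with $\mathcal E\le\delta$. Define
$$
\Gamma(\delta)=\sup\{Ph-Pf:\ 0\le f,h\le1,\ \ Pf\le\delta,\ \ \bar h=\bar f\}.
$$
This functional depends only on $P$. It measures how much a set of probability at most $\delta$ can gain when, separately for each $u$, its section is moved to another set of the same $\mu$-measure.

**Theorem 3.4.** *If $\mu$ has no atoms, then for every $\delta>0$,*
$$
\tfrac12\,\Gamma(\delta/2)\le\omega_D(\delta)\le2\,\Gamma(\delta/2),\qquad \omega_\Pi(\delta)\le4\,\omega_D(\delta).
$$

Random permutation corresponds to the single choice $h=\bar f$. The theorem says that, up to constants, release can reproduce the least favorable choice of $h$.

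## 4. Gaussian features: sharp exponents

Nondegenerate Gaussian laws satisfy the condition of Theorem 3.2(a). Example 1 suggests that the resulting convergence can be slow, and the next theorem determines how slow.

**Theorem 4.1.** *Let $X$ be nondegenerate Gaussian in any dimension $p\ge2$. Let $U$ be one noise variable whose multiple correlation with $Z$ is $\rho\in(0,1)$. Targets take values in $[0,1]$.*

*(a) Suppose every $A_k$ is convex, as it is for a tree. If $P|\psi-\psi_{\mathcal R}|^{1/(1-\rho)}\le\delta$ with $0<\delta<1$, and in particular if $\mathcal E\le\delta$, then*
$$
\max(D,\Pi)\le\Big\{1+\Big(\frac4\pi\log\frac1\delta\Big)^{\rho/2}\Big\}\,\delta^{1-\rho}. \tag{5}
$$
*If $\rho<1/2$, then also $D\le C_\rho\{P(\psi-\psi_{\mathcal R})^2\}^{1/2}$, where $C_\rho$ depends only on $\rho$.*

*(b) As $\delta\to0$, there are trees and targets with $\mathcal E\le\delta$ and $\min(D,\Pi)\ge\delta^{1-\rho+o(1)}$. The targets are translates of one infinitely differentiable function with bounded derivatives.*

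*(c) Over all rule systems, as $\delta\to0$,*
$$
\omega_D(\delta)=\delta^{\frac{1-\rho}{1+\rho}+o(1)},\qquad \omega_\Pi(\delta)=\delta^{1-\rho+o(1)}.
$$

Convexity thus removes the polynomial cost of the second change of measure, but not that of the first. Over trees, VarPro has exactly the worst-case exponent of permutation importance.

If $\delta$ bounds the mean squared error instead, the VarPro exponent over trees is $\min(1/2,1-\rho)$. The upper bound follows from (a). The lower bound follows from (b) when $\rho\ge1/2$, and otherwise from multiplying the target of any example with $D>0$ by a small constant.

The bounds for trees are unchanged by strictly increasing transformations of the coordinates, so they apply to Gaussian copulas. Many correlated simulations in [9] have $p=40$ and common correlation $0.9$. A Gaussian copula with these parameters has $\rho\approx0.947$, which gives an exponent of about $0.053$.

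For a single product set, the exponents $1-\rho$ and $1/(1+\rho)$ are those of reverse and forward hypercontractivity [2, 10, 11]. The half-spaces in our lower bounds are the standard extremal examples for those inequalities. The additional difficulty in (a) is to treat arbitrarily many overlapping released regions at once.

## 5. Discussion

Using only observed responses does not by itself protect an importance score from extrapolation. A released region includes points at which the rule was never required to be accurate. Condition (A3) controls those points. Prediction accuracy controls them only under two-sided absolute continuity, and then possibly at a very slow rate. For Gaussian features, smoothness of the target does not improve the worst-case exponent.

The results have several limits. Theorem 3.1 concerns the score studied in the filtering theorem, with CART examining every feature. The implementation in [9] also samples features and branches and standardizes across trees, and we make no claim about that procedure. The constructions for Theorems 3.2 and 3.4 use general product regions. The trees in Theorem 4.1(b) are constructed, and we do not claim that CART produces them. All the lower bounds are worst-case statements and are compatible with the good empirical performance reported in [9].

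Random feature selection could force the splits on $V$ that CART omits in Example 2. It would be useful to know which forms of randomization guarantee filtering under every feature law.

## Appendix A. Approximation of the sample score

**Lemma A.1.** *If $|g(Y)|\le M$, then for any $S$ and any fixed rule system, $\mathbb E|\Delta_n(S)-D(S)|\le3M\sqrt{K/n}$.*

*Proof.* Let $m_k^S\ge m_k$ be the number of observations in $R_k^S$. Given $m_k^S\ge1$, the estimator $\hat\theta_k^S$ averages $m_k^S$ independent variables with mean $\theta_k^S$ and variance at most $M^2$. Thus $\mathbb E[m_k^S(\hat\theta_k^S-\theta_k^S)^2]\le M^2$. By Jensen's inequality,
$$
\mathbb E\sum_k\frac{m_k}n|\hat\theta_k^S-\theta_k^S|\le\Big\{\mathbb E\sum_k\frac{m_k^S}n(\hat\theta_k^S-\theta_k^S)^2\Big\}^{1/2}\le M\sqrt{K/n}.
$$
The same bound holds for the unreleased averages. Finally, $\sum_k(m_k/n)|\theta_k^S-\theta_k|$ averages $n$ independent variables in $[0,2M]$ with mean $D$. Its mean absolute deviation is at most $M/\sqrt n$. ∎

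## Appendix B. Uniform approximation for CART splits

Let $\Lambda$ be the population version of $\hat\Lambda$, and let $\Lambda^*(R)$ be its supremum over splits of $R$. A split with an empty side has decrease zero. For a threshold event $F$ with $t=P(F\mid R)\in(0,1)$, we have $\Lambda=P(R)\gamma(F)$, where the *gain* is
$$
\gamma(F)=\frac{\operatorname{Cov}(\psi,I_F\mid R)^2}{t(1-t)}=\frac t{1-t}\{\mathbb E(\psi\mid F\cap R)-\mathbb E(\psi\mid R)\}^2. \tag{6}
$$
In particular,
$$
|\operatorname{Cov}(\psi,I_F\mid R)|\le\tfrac12\sqrt{\gamma(F)}. \tag{7}
$$
Part (iii) of the next lemma adapts the argument of Klusowski and Tian [8] to our stopping rule.

**Lemma B.1.** *Let $|Y|\le M$, let $\psi$ be additive with components of bounded variation, and assume (4). For any fixed feature law the following hold.*

*(i) Uniformly over boxes and splits, $|\hat\Lambda-\Lambda|=O_p(N^{-1/2})$.*

*(ii) With probability tending to one, every executed split satisfies $\Lambda\ge\Lambda^*(R)/2$, and every leaf has probability at least a constant multiple of $\eta_N$. Hence $K=O_p(1/\eta_N)$.*

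*(iii) Both $P(\psi_{\mathcal R}-\psi)^2$ and $P(\hat\psi-\psi)^2$ tend to zero in probability.*

*Proof.* Boxes form a VC class. The empirical means of $I_R$ and $YI_R$ therefore converge uniformly over boxes at rate $O_p(N^{-1/2})$ [13, Sections 2.5–2.6]. We have $\Lambda=\Psi(R')+\Psi(R'')-\Psi(R)$, where $\Psi(R)=\{\mathbb E(YI_R)\}^2/P(R)$, and likewise for $\hat\Lambda$. The map $(a,b)\mapsto a^2/b$, with value zero at the origin, is Lipschitz on the cone $|a|\le Mb$. This proves (i).

Write $\eta=\eta_N$. We work on the event $\sup|\hat\Lambda-\Lambda|\le\eta/4$, whose probability tends to one. An executed split has $\Lambda\ge3\eta/4$ and $\Lambda^*(R)\le\Lambda+\eta/2\le2\Lambda$. A leaf has $\Lambda^*(R)\le2\eta$. Since $\Lambda\le4M^2\min\{P(R'),P(R'')\}$, part (ii) follows.

Let $v_0>0$ bound the sum of the total variations of the components of $\psi$. Up to an additive constant, $\psi$ is a signed mixture of threshold indicators with total weight at most $v_0$. By (7),
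$$
\operatorname{Var}(\psi\mid R)\le\frac{v_0}2\sqrt{\Lambda^*(R)/P(R)}.
$$
Let $a_d=\sum_RP(R)\operatorname{Var}(\psi\mid R)$, summed over the at most $2^d$ cells of the tree truncated at depth $d$. The preceding bounds and Jensen's inequality give
$$
a_d-a_{d+1}\ge\tfrac12\sum_R\Lambda^*(R)-2^d\eta\ge2a_d^2/v_0^2-2^d\eta.
$$
Put $a=P(\psi_{\mathcal R}-\psi)^2$, so that $a\le a_d\le M^2$. Summing over $d<L$ yields $2La^2/v_0^2\le M^2+2^L\eta$. Letting $N\to\infty$ and then $L\to\infty$ shows that $a\to0$ in probability.

Finally, (ii) and the uniform convergence of empirical means give $\max_k|\bar Y_{R_k}-\theta_k|=O_p(N^{-1/2}/\eta)=o_p(1)$. This proves (iii). ∎

## Appendix C. Inconsistency for CART rules (proof of Theorem 3.1)

We show that CART avoids $V$ in every node where $C^c$ is rare, and that most leaves descend only through such nodes.

Recall that $H=V_1+V_2+V_3-1$ is a fair binary variable and that $\psi=H+G$. The variable $U$ has density $5$ on $[0,0.1]\cup[1,1.1]$ and is independent of $C$. Given $C^c$, the variables $H$, $G$ and $U$ are independent. Also
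$$
\mathbb E(V_j\mid H,G,U)=(1+H)/3. \tag{8}
$$

### C.1 Key lemma for comparing splits

**Lemma C.1.** *Let $R=\{G\in I,\,U\in J\}$ for intervals $I$ and $J$, with $P(R)>0$ and $\mathbb P(C^c\mid R)\le1/200$. Let $\gamma$ be the supremum of the gains of splits on $G$ or $U$. Then every split on a variable $V_j$ has gain strictly less than $\gamma/2$.*

*Proof.* Probabilities and moments are conditional on $R$ unless stated otherwise. The model is invariant under $(V,G,U)\mapsto(1-V,\,0.1-G,\,1.1-U)$, which sends $H$ to $1-H$ and $\psi$ to $1.1-\psi$. We may therefore assume that $\kappa=\mathbb P(H=1)\le1/2$. Since $R\cap C^c$ has positive probability, $\kappa>0$. Put $v=\kappa(1-\kappa)$.

Because $0\le G\le0.1$,
$$
0.9v\le\operatorname{Cov}(\psi,H)\le1.1v.
$$
By (8), $\operatorname{Cov}(\psi,V_j)=\operatorname{Cov}(\psi,H)/3$ and $\operatorname{Var}(V_j)\ge2/9$. A split on $V_j$ thus has gain at most $(1.1v)^2/2$. It suffices to derive a contradiction from
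$$
\sqrt\gamma\le1.1v. \tag{9}
$$

*The minority is small.* The indicator $I\{U>1/2\}$ equals $H$ on $C$. By (7) and (9),
$$
0.9v-\frac{1.1}{200}\le\operatorname{Cov}(\psi,I\{U>1/2\})\le0.55v.
$$
Hence $v<0.016$, which gives $\kappa<0.02$ and $\mathbb E\psi\le0.12$.

Put $I_0=I\cap J\cap[0,0.1]$, let $\ell$ be its length, and let $c=\mathbb P(C,\,H=0)>0$. On $C\cap\{H=0\}$ we have $\psi=G=U$, and this value is uniform on $I_0$. In particular $\ell>0$.

*Points outside $I_0$.* Consider the four threshold events that $G$ or $U$ lies to the left or to the right of $I_0$. Let $F$ be one of them, with positive probability. On $F\cap C$ we have $H=1$, and on $F\cap C^c$ the variable $H$ is fair. Thus $\mathbb E(\psi\mid F)\ge1/2$, and (6) gives
$$
\gamma\ge(0.38)^2\,\mathbb P(F)\ge\mathbb P(F)/7.
$$
The union of the four events has probability at most $28\gamma$.

*Points inside $I_0$.* If $G,U\in I_0$ and $H=1$, then $C$ fails. The unconditional probability of this event is $\alpha\cdot\frac12\cdot10\ell\cdot5\ell$. The unconditional probability of $R\cap C\cap\{H=0\}$ is $5(1-\alpha)\ell$. The ratio of the two is at most $6\alpha\ell$. Therefore
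$$
\kappa\le28\gamma+6\alpha c\ell. \tag{10}
$$

*Bisecting $I_0$.* Let $f$ equal $-1$ on the left half of $I_0$, $+1$ on its right half, and zero elsewhere. On $C^c$, the variable $f(U)$ is centered and independent of $\psi$. On $C\cap\{H=1\}$ it vanishes. On $C\cap\{H=0\}$ it is centered, and $\psi f(U)$ has mean $\ell/4$. Hence $\operatorname{Cov}(\psi,f(U))=c\ell/4$.

The function $f$ is a combination of three threshold indicators with coefficients $-1,2,-1$. Thus (7) gives $c\ell\le8\sqrt\gamma$. Substituting in (10), and using (9) and $v\le\kappa$, we obtain
$$
\kappa\le28\gamma+48\alpha\sqrt\gamma\le(34\kappa+53\alpha)\kappa<\kappa.
$$
This is the required contradiction. ∎

### C.2 Proof of the theorem

Part (a) is Lemma B.1(iii). Part (b) follows from the same statement because $Q\le P/\alpha$. By Lemmas A.1 and B.1(ii), all five sample scores differ from their population versions by $o_p(1)$. It remains to bound the population scores. We regard the tree as fixed, on the event in Lemma B.1(ii).

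Call a node *mixed* if $\mathbb P(C^c\mid R)>1/200$. The maximal mixed nodes are disjoint, so their total probability is at most $200\alpha\le0.1$. Call a leaf *good* if neither it nor any of its ancestors is mixed. Good leaves have total probability at least $0.9$.

By Lemmas C.1 and B.1(ii), and induction from the root, the branch leading to a good leaf has no split on $V$. Every good leaf therefore has the form $\{G\in I,\,U\in J\}$. The other leaves contribute at most $1.1\times0.1=0.11$ to any score.

*The score of $U$.* Releasing $U$ from a good leaf gives $\{G\in I\}$, where the mean of $\psi$ lies in $[0.5,0.6]$. Every value of $\psi$ is at distance at least $0.4$ from this interval. The triangle inequality gives
$$
D(U)\ge0.4\times0.9-\mathcal E=0.36-o_p(1).
$$

*The scores of the $V_j$.* Releasing $V_j$ does not change a good leaf. Hence $D(V_j)\le0.11$.

*The score of $G$.* We first locate the root split. At the root, a split on $V_j$ has gain at most $1/36$, and a split on $G$ has gain at most $\operatorname{Var}(G)=1/1200$. By (6), a split at the $s$-quantile of $U$, for $s\le1/2$, has gain
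$$
(1-\alpha)^2\,\frac s{1-s}\,(0.55-0.1s)^2.
$$
This increases strictly to $(1-\alpha)^2/4$ at $s=1/2$, and the gain is symmetric about that point. By Lemma B.1(i), with probability tending to one the root is split on $U$, at some threshold $\tau$. Moreover, the interval $J_*$ between $1/2$ and $\tau$ satisfies $\xi:=\nu(J_*)=o_p(1)$.

Put $H^*=I\{U>\tau\}$. It equals $H$ on $C\cap\{U\notin J_*\}$. For a good leaf $R$, the variable $H^*$ is constant on the released region $\{U\in J\}$. Therefore
$$
|\mathbb E(\psi\mid R)-\mathbb E(\psi\mid U\in J)|\le0.1+\mathbb P(H\ne H^*\mid R)+\alpha+\frac{\nu(J\cap J_*)}{\nu(J)}.
$$
After weighting by $P(R)$, the second terms sum to at most $\alpha+\xi$. The last term is at most $\sqrt\xi$ unless $J$ meets $J_*$ and $\nu(J)<\sqrt\xi$. The union of all such intervals $J$ has $\nu$-measure at most $\xi+2\sqrt\xi$, which also bounds the total probability of the corresponding leaves. Hence
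$$
D(G)\le0.11+0.1+2\alpha+o_p(1)\le0.211+o_p(1).
$$
The three bounds prove (c). ∎

## Appendix D. Consistency for noise variables (proofs of Theorem 3.2 and Corollary 3.3)

Sufficiency follows from the two changes of measure in (3). For necessity we give one construction for each direction of absolute continuity.

We use two elementary facts. First, if $\psi$ is binary and its two values have masses $x$ and $y$ in a region, then the contribution of that region to $\mathcal E$ is
$$
2xy/(x+y)\le2\min(x,y). \tag{11}
$$
Second, any Borel set can be approximated in $(P+Q)$-measure by a *simple set* $\bigcup_jF_j\times B_j$, where the $B_j$ form a finite partition of the $u$-space.

**Sufficiency.** Let $e=|\psi-\psi_{\mathcal R}|\le1$ and suppose $Pe\to0$. If $Q\ll P$, then $Qe\to0$, so $\Pi\to0$. By (2), also $Q(Te)\to0$. If in addition $P\ll Q$, then $D\le P(Te)\to0$, because $0\le Te\le1$.

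**Necessity of $Q\ll P$ for both scores.** Suppose $P(F)=0<Q(F)$. Draw $(Z,U)\sim P$ and, independently, $Z'\sim\mu$. The event $(Z',U)\in F$ has positive probability, and on it $Z'\ne Z$ almost surely. Boxes with rational corners separate points, so one such box $E$ satisfies
$$
\beta:=\mathbb P\{(Z',U)\in F,\ Z'\in E,\ Z\notin E\}>0.
$$

Fix $\psi=I_E$. Choose simple sets $F^{(m)}=\bigcup_jF_j\times B_j$ converging to $F$, with the index $m$ suppressed on the right. Over $B_j$, partition the $z$-space into $A_j=E^c\cup F_j$ and its complement. The target is constant on the complement.

Put $p_j=P(A_j\times B_j)$ and $x_j=\mu(F_j\cap E)$. Let $\theta_j$ and $\theta_j^S$ be the two means of the region $A_j\times B_j$. Then
$$
\sum_jp_j\theta_j\le P(F^{(m)})\to0,\qquad \theta_j^S\ge x_j,\qquad \sum_jp_jx_j\ge\sum_jP(E^c\times B_j)\,x_j\to\beta.
$$
Thus $\mathcal E\to0$ by (11), whereas $D\ge\sum_jp_j(x_j-\theta_j)\ge\beta-o(1)$. Since $\nu(B_j)\ge p_j$, we also have
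$$
Q(\psi-\psi_{\mathcal R})^2\ge\sum_j\nu(B_j)x_j(1-\theta_j)^2\ge\sum_jp_jx_j(1-2\theta_j)\ge\beta-o(1).
$$
Hence $\Pi\ge\beta-o(1)$ as well.

**Necessity of $P\ll Q$ for VarPro.** Suppose $Q(F)=0<P(F)$, and put $\lambda(A)=P(F\cap\{Z\in A\})$. If $z$ is an atom of $\mu$, then the section of $F$ at $z$ is $\nu$-null, so $\lambda\{z\}=0$. As $\lambda\le\mu$, the measure $\lambda$ has no atoms. Choose a set $E$ containing no atom of $\mu$ with $\lambda(E)=P(F)/2$, and fix $\psi=I_E$.

For large $m$, choose $E_m\subset E$ with $\mu(E_m)=1/m$. Choose a simple set $F^{(m)}=\bigcup_jF_j\times B_j$ within $(P+Q)$-measure $m^{-2}$ of $F$. Over $B_j$, use the set $A_j=E_m\cup(F_j\setminus E)$, and divide its complement according to the value of $\psi$. With the same notation as before,
$$
\sum_jp_j\theta_j=\frac1m,\qquad \theta_j^S=\frac1{1+m\mu(F_j\setminus E)}\ge1-m\mu(F_j).
$$
Thus $\mathcal E\le2/m$ by (11). Using $p_j\le\nu(B_j)$,
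$$
D\ge\sum_jp_j-mQ(F^{(m)})-\frac1m\ge P(F^{(m)}\cap\{Z\notin E\})-\frac2m\longrightarrow\frac{P(F)}2>0.
$$
This proves Theorem 3.2. ∎

**Proof of Corollary 3.3.** Rescale $\psi$ to take values in $[0,1]$. By Theorem 3.2(a), for each $\epsilon>0$ there is a $\delta>0$ such that every rule system with $\mathcal E\le\delta$ has $D\le\epsilon$. Lemma B.1 gives $\mathcal E=o_p(1)$ and $K/n=o_p(1)$. Lemma A.1, applied conditionally on the tree, completes the proof. ∎

## Appendix E. The largest noise score (proof of Theorem 3.4)

The upper bound applies (2) to the signed residual. For the lower bound, we form regions from two pieces that have equal $\mu$-measure but different probabilities under $P$.

**Upper bounds.** Suppose $\mathcal E\le\delta$. On $R_k$ put $\phi=\pm(\psi-\theta_k)$, with the sign of $\theta_k^S-\theta_k$ (either sign if this is zero). Then $D=P(T\phi)$ and $P\phi=0$. The positive and negative parts of $\phi$ therefore satisfy $P\phi^+=P\phi^-=\mathcal E/2$, and
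$$
D=\{P(T\phi^+)-P\phi^+\}+\{P\phi^--P(T\phi^-)\}.
$$
By (2), the first term is at most $\Gamma(\delta/2)$. If the second term is positive, then $P(T\phi^-)\le\delta/2$, and the pair $(f,h)=(T\phi^-,\phi^-)$ gives the same bound. Hence $\omega_D(\delta)\le2\Gamma(\delta/2)$.

Taking $f=(\psi-\psi_{\mathcal R})^2$ and $h=\bar f$ gives $\Pi\le\Gamma(\delta)$. Halving $f$ and $h$ shows that $\Gamma(\delta)\le2\Gamma(\delta/2)$. The comparison $\omega_\Pi\le4\omega_D$ thus follows from the lower bound, which we prove next.

**Reduction to step functions.** Take a pair $(f,h)$ admissible for $\Gamma(\delta/2)$. With an arbitrarily small loss in $Ph-Pf$, we may assume that $Pf<\delta/2$.

Approximate both functions in $L_1(P+Q)$ by $[0,1]$-valued functions that are constant on the cells $O_i\times B_j$ of a finite product partition, and keep the same names. Then $c(u)=(\bar h(u)-\bar f(u))_+$ has arbitrarily small $\nu$-integral. Replace $f$ by $(1-c)f+c$ and $h$ by $(1-c)h$. Each $P$-integral changes by at most $\int c\,d\nu$, and now $\bar h\le\bar f$.

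Next subtract $\min(f,h)$ from both functions. Then scale $f$ down on each $B_j$ until $\bar f=\bar h$. Neither step increases $Pf$ or decreases $Ph-Pf$. It therefore suffices to treat admissible step functions whose values satisfy $f_{ij}h_{ij}=0$.

**Construction.** The measures $P_j=P(\,\cdot\times B_j)$ sum to $\mu$, so they have no atoms. Lyapunov's convexity theorem [12, Theorem 5.5] implies that, for any $t\in[0,1]$, every Borel set has a subset carrying the fraction $t$ of its mass under all the $P_j$ simultaneously. Fractions below are meant in this sense.

Choose $E$ to contain half of each $O_i$, and put $\psi=I_E$. For each $j$, choose a set $F_j$ containing the fraction $f_{ij}$ of both $O_i\cap E$ and $O_i\setminus E$, for every $i$. Choose $F_j'$ in the same way using $h_{ij}$. We take the empty set for a zero fraction, so $F_j$ and $F_j'$ are disjoint. They have equal $\mu$-measure. With $a_j=P_j(F_j)$ and $b_j=P_j(F_j')$, we have $\sum_ja_j=Pf$ and $\sum_jb_j=Ph$.

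Over $B_j$, use the two sets
$$
(F_j\setminus E)\cup(F_j'\cap E),\qquad (F_j\cap E)\cup(F_j'\setminus E),
$$
and divide the rest of the $z$-space according to the value of $\psi$.

Unless it is null, each displayed region has released mean $1/2$. In it, the two values of $\psi$ have masses $a_j/2$ and $b_j/2$. It therefore contributes $|b_j-a_j|/4$ to $D$ and, by (11), at most $a_j$ to $\mathcal E$. The other regions have no error. Hence
$$
\mathcal E\le2Pf\le\delta,\qquad D\ge\tfrac12(Ph-Pf).
$$
Taking the supremum over $(f,h)$ proves the lower bound. ∎

## Appendix F. Gaussian features (proof of Theorem 4.1)

We write $P(Tf)$ as an integral against a likelihood ratio. Convexity then bounds the moment of order $1/\rho$ of that ratio, uniformly in the region.

Standardize $U$ and write $U=\rho W+\sigma\xi$, where $\sigma^2=1-\rho^2$. Here $W$ is a standard normal affine function of $Z$, and $\xi$ is standard normal and independent of $Z$. The conditional density of $U$ is
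$$
q(u\mid z)=c_0\exp\{-(u-\rho W(z))^2/(2\sigma^2)\},\qquad c_0=(2\pi\sigma^2)^{-1/2}.
$$
Write $\mathbb E_A$ for expectation given $Z\in A$, and put $q(u\mid A)=\mathbb E_A\,q(u\mid Z)$.

### F.1 Key lemma for convex regions

**Lemma F.1.** *Let $r=1/\rho$. For every convex $A$ with $\mu(A)>0$ and every $u$,*
$$
q(u\mid A)^r\;\mathbb E_A\big[q(u\mid Z)^{1-r}\big]\le\{2\pi(1-\rho)\}^{-1/2}.
$$

*Proof.* We use the Brascamp–Lieb inequality [3, Theorem 5.1]: multiplying a Gaussian density by a log-concave function and renormalizing does not increase the variance of any linear function. Applied to $e^{tW}I_A$, it shows that $t\mapsto\log\mathbb E_Ae^{tW}$ has second derivative at most one. With $x=u-\rho W$ and $m=\mathbb E_Ax$, it follows that
$$
\mathbb E_Ae^{tx}\le e^{tm+\rho^2t^2/2},\qquad t\in\mathbb R. \tag{12}
$$
Since $-x^2/(2\sigma^2)\le-mx+\sigma^2m^2/2$, inequality (12) gives
$$
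q(u\mid A)\le c_0e^{-m^2/2}. \tag{13}
$$

Put $\lambda=(r-1)/\sigma^2=1/\{\rho(1+\rho)\}$, so that $1-\lambda\rho^2=1/(1+\rho)$. For an independent standard normal $\zeta$ we have $e^{\lambda x^2/2}=\mathbb E_\zeta e^{\sqrt\lambda\,\zeta x}$. Using (12) and then integrating over $\zeta$,
$$
\mathbb E_A\big[q(u\mid Z)^{1-r}\big]\le c_0^{1-r}\,\mathbb E_\zeta e^{\sqrt\lambda\,\zeta m+\lambda\rho^2\zeta^2/2}=c_0^{1-r}\sqrt{1+\rho}\;e^{m^2/(2\rho)}.
$$
Multiply this by the $r$th power of (13). The exponentials cancel, leaving $c_0\sqrt{1+\rho}=\{2\pi(1-\rho)\}^{-1/2}$. ∎

### F.2 Proof of the theorem

**Part (a).** On $R_k$ define $L(z,u)=q(u\mid A_k)/q(u\mid z)$, ignoring regions with $\mu(A_k)=0$. For any Borel function $f$ with values in $[0,1]$, Fubini's theorem gives
$$
P(Tf)=\int\sum_{k:\,u\in B_k}q(u\mid A_k)\int_{A_k}f(z,u)\,\mu(dz)\,du=P(fL).
$$
Put $M_t(u)=\int L(z,u)^t\,q(u\mid z)\,\mu(dz)$. For each $u$, the sets $A_k$ with $u\in B_k$ partition the $z$-space. Hence $M_1$ is the standard normal density, and Lemma F.1 gives $M_{1/\rho}\le\{2\pi(1-\rho)\}^{-1/2}$.

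Suppose $Pf^{1/(1-\rho)}\le\delta$. Apply Hölder's inequality on $\{|U|\le b\}$, and use $f\le1$ on the complement. This gives
$$
P(Tf)\le\Big(\frac{2b}{\sqrt{2\pi(1-\rho)}}\Big)^{\rho}\delta^{1-\rho}+e^{-b^2/2}.
$$
With $b^2=2(1-\rho)\log(1/\delta)$, the right side is the bound in (5). Taking $f=|\psi-\psi_{\mathcal R}|$ and using (3) proves the claim for $D$.

For the rule system with a single region, $P(Tf)=Qf$. The same bound therefore holds for $Qf$, and hence for $\Pi$. This conclusion for $\Pi$ holds for every rule system, convex or not.

If $\rho<1/2$, put $\vartheta=\rho/(1-\rho)<1$. Then $2=(1-\vartheta)+\vartheta/\rho$, so Hölder's inequality gives $M_2\le M_1^{1-\vartheta}M_{1/\rho}^{\vartheta}$. Thus $PL^2=\int M_2(u)\,du$ is bounded by a constant depending only on $\rho$. The Cauchy–Schwarz inequality proves the last claim of (a).

**Part (b).** Fix a smooth nondecreasing function $\chi$ that equals zero on $(-\infty,0]$ and one on $[1,\infty)$. Define $a>0$ by $e^{-a^2/(1-\rho)}=\delta/2$. Since $U-W$ has variance $2(1-\rho)$,
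$$
\epsilon:=P\{W<-a,\,U>a\}\le P\{U-W>2a\}\le\delta/4. \tag{14}
$$

Take $\psi=\chi(-W-a)$. Split the root at $U=a$, and make $\{U>a\}$ a leaf. This leaf contributes at most $2\epsilon\le\delta/2$ to $\mathcal E$. Partition the other node by a finite axis-parallel grid in $Z$. Because $\psi$ is bounded and Lipschitz, a sufficiently large and fine grid contributes at most $\delta/2$. Thus $\mathcal E\le\delta$.

The leaf $\{U>a\}$ has mean $\theta\le\epsilon/\bar\Phi(a)\to0$. Its released mean is $\mathbb E\psi\ge\bar\Phi(a+1)$. Hence
$$
D\ge\bar\Phi(a)\bar\Phi(a+1)-\delta,\qquad \Pi\ge(1-\theta)^2\,\bar\Phi(a)\bar\Phi(a+1)-\delta.
$$
Finally, $\bar\Phi(a)\bar\Phi(a+1)=e^{-a^2+O(a)}=\delta^{1-\rho+o(1)}$.

**Part (c).** The statement for $\omega_\Pi$ follows from the proofs of (a) and (b).

For the upper bound on $\omega_D$, let $w=dP/dQ$. As a function of $(W,U)$, it is the ratio of a centered normal density with covariance eigenvalues $1\pm\rho$ to the standard normal density. Thus $Qw^t<\infty$ whenever $1-t+t/(1\pm\rho)>0$ for both signs, that is, whenever $1-1/\rho<t<1+1/\rho$.

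Take $1<r<1/\rho$ and $1<t<1+1/\rho$, and let $e=|\psi-\psi_{\mathcal R}|$. Both $e$ and $Te$ take values in $[0,1]$. Hölder's inequality and (2) give
$$
Qe\le(Qw^{1-r})^{1/r}(Pe)^{1-1/r},\qquad D\le P(Te)\le(Qw^t)^{1/t}(Qe)^{1-1/t}.
$$
Letting $r$ and $t$ approach their upper limits yields $\omega_D(\delta)\le\delta^{(1-\rho)/(1+\rho)-o(1)}$.

For the lower bound, keep the same $a$, with $\delta$ small enough that $a\ge1$, and take $\psi=\chi(W)$. Use the region $\{|W|>a\}\times\{U>a\}$. By (11) and (14), it contributes at most $\delta/2$ to $\mathcal E$. Partition the rest of the space into product regions fine enough to contribute at most $\delta/2$.

By symmetry, the distinguished region has released mean $1/2$. Integrating the density of $(W,U)$ over $[a,a+1]^2$ gives
$$
D\ge\tfrac12\big(P\{W>a,\,U>a\}-\epsilon\big)\ge e^{-a^2/(1+\rho)-O(a)}-\delta=\delta^{\frac{1-\rho}{1+\rho}+o(1)}.
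$$
This completes the proof. ∎
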